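# DITHERCERT: RESIDUAL VERIFICATION OF THE LAW OF CHAOTIC TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We present DitherCert, a verifier for the probability law of exact-real training that remains sound when training is chaotic. It adds uniform noise of size $\varepsilon$ to each simulated update. It then asks for a second path, within distance $d$, whose one-step residuals are much smaller than $\varepsilon$. We prove that this test suffices: outside an event of prescribed probability, an accepted simulation lies within $3d$ of an undithered exact run with exactly the intended distribution. The hypotheses are local bounds on two derivatives, continuous random inputs spread on a scale much larger than $d$, and $d$ below $\sqrt\varepsilon$ by an explicit polynomial factor. No hyperbolicity, mixing or bound on error growth is assumed or computed. The exponent $1/2$ is sharp.

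We also bound the required precision. With a fully random initial state and uniform derivative bounds, $H$ updates can be certified with $o(H)$ bits if the run is Lyapunov regular. If its finite-time exponents concentrate exponentially around nonzero values, $O(\log H)$ bits suffice. For depth-$D$ networks with untied layers and Gaussian noise on every preactivation, trained by SGD, momentum or AdamW, $O(D\log H)$ bits suffice whenever the size, inverse noise level and local bounds are polynomial in $H$. In this class undithered arithmetic also reproduces the law, and the order $D\log H$ is optimal for worst-case rounding errors.

## 1 INTRODUCTION

In a chaotic training run, one rounding error soon carries the computed parameters far from the exact-real ones. The computed run may still be a fair sample of exact training from a random initialization. Any claim about the probability of reaching an accuracy target depends on whether it is.

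GreenCert (Anonymous, 2027) encloses the exact-real trajectory from one stored checkpoint. Its test multiplies arithmetic errors by the norm of a fixed-anchor Green operator. A positive Lyapunov exponent makes that norm exponential in the horizon $H$, so precision must grow linearly in $H$. Shadowing avoids this growth by letting the initial state move, but it raises two old questions. Does a nearby path with much smaller residuals show that an exact path is nearby (Quinlan & Tremaine, 1992)? Is that exact path typical of those started at random (Hayes, 2003)? An exceptional exact path says nothing about probabilities.

Our main theorem answers both questions for dithered simulations with a spread-out random input and local derivative bounds. If the nearby path is closer than the square root of the dither, by a polynomial factor, both answers are yes outside an event of small probability. The theorem makes no assumption about stability. The dither belongs to the verifier, and the certified optimizer contains none. Above the square-root scale, exact nearby paths can exist while the simulation assigns probability nearly one to an event whose true probability is nearly zero.

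The proof uses the dither as a probe of the linearized dynamics. The difficulty is that the dither also determines the trajectory, and hence the operator being probed. We stop when that operator first becomes ill-conditioned and transport the simulated prefix to an exact one. The transport nearly preserves volume, which restores enough independence to bound the probability of acceptance.

A second result is specific to neural networks. With all preactivations held fixed, the gradient of a layer depends only on the parameters of later layers. Additive preactivation noise lets two runs share their preactivations. Errors then grow like $H^{O(D)}$ at depth $D$ under polynomial local bounds, even if the run is chaotic. For this class we cover minibatches, dropout, AdamW and transfer to the rounded program, in distribution. GreenCert leaves the corresponding pathwise questions open.

Section 2 states the problem, and Section 3 gives the verifier and its soundness theorem. Sections 4 and 5 treat acceptance, precision and sharpness. Proofs are in the appendices.

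## 2 VERIFICATION PROBLEM

Let $a\in\mathbb R^q$ collect the continuous random inputs of training, with density $\rho$. Starting from a fixed $x_0$, exact training is

$$x_{j+1}=G_j(a,x_j)\in\mathbb R^p,\qquad 0\le j<H,$$

where each $G_j$ is Borel. The state contains the parameters and optimizer buffers. A random initialization is loaded by $G_0$. Minibatch orders and dropout masks are absorbed into the maps; if they are drawn independently of $a$, we condition on them. The case $q=0$ is a fixed checkpoint.

Put $n=pH$ and $N=q+n$. A *path* is a vector $y=(a,x_1,\dots,x_H)\in\mathbb R^N$. Its *residual* is

$$R(y)=\big(x_{j+1}-G_j(a,x_j)\big)_{0\le j<H}\in\mathbb R^n. \tag{1}$$

Write $Y(a,w)$ for the unique path with input $a$ and residual $w$. The *exact run* is $Y(a,0)$ with $a\sim\rho$. All norms are Euclidean or induced by Euclidean norms, unless marked otherwise.

Fix $\Lambda\ge1$ and $M\ge0$. A path $y$ is *$r$-smooth* if $R$ is $C^2$ on the open ball $B(y,r)$, with $\|\partial R\|\le\Lambda$ and $\|\partial^2R\|\le M$ there. One-step derivative bounds $\Lambda_0,M_0$ allow $\Lambda=1+\sqrt H\Lambda_0$ and $M=\sqrt HM_0$. The condition is local, so it admits ReLU networks along paths with sufficient activation margins. We take these bounds as supplied.

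The input has *spread* $\omega$ if, for every $t>0$, some Borel function $\rho_t\ge0$ satisfies

$$\rho_t(a)\le\rho(a')\ \text{ whenever }\|a-a'\|\le t,\qquad \int\rho_t\ge1-t/\omega. \tag{2}$$

A Gaussian with covariance $\sigma^2I$ has spread $\sigma/(2\sqrt q)$. The uniform law on a cube of side $\sigma$ has spread $\sigma/(2q)$. For $q=0$, take $\omega=\infty$.

The task is to compute a path that can be coupled closely with the exact run, or to abstain. This certifies the law of output events, such as the first time $T$ at which evaluation accuracy stays above a threshold for a prescribed number of states. We set $T=\infty$ if no such block lies in the window.

## 3 DITHERCERT

**A one-dimensional example.** Let $x_1=a$ and $x_{j+1}=2x_j$. Add an independent error $w_j\in[-\varepsilon,\varepsilon]$ at each step. The simulation separates exponentially from the exact path with input $a$. Yet every state is within $\varepsilon$ of the exact path with input $a+\sum_j2^{-j}w_j$. This shift is small and independent of $a$, so it barely changes a spread-out input law. Now omit the errors and round $a$ to a binary grid. The computed path has zero residual, but it eventually takes integer values, which almost no exact run does. A small residual is therefore informative only when the simulation has been suitably randomized.

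### 3.1 THE DITHERED RUN AND ITS WITNESS

Draw $a\sim\rho$ and, independently, $w$ uniformly from $[-\varepsilon,\varepsilon]^n$. The *dithered run* is $\widehat y=Y(a,w)$. For a failure budget $0<\delta<1$ and a distance $d$, set

$$\tau=\frac{\delta\varepsilon}{16H},\qquad r=\frac{100\Lambda H\sqrt n}{\delta}\,d. \tag{3}$$

Call $\widehat y$ *refinable* if it is $r$-smooth and some path $z$ satisfies

$$\|z-\widehat y\|\le d,\qquad \|R(z)\|\le\tau. \tag{4}$$

The *witness* $z$ may alter the input as well as the states. It can come from a heuristic or from an untrusted party who has seen the whole run.

### 3.2 FINITE-WINDOW SOUNDNESS

Two scales matter. The correction must be small relative to the spread of the input. Its square, which controls the Taylor remainder, must be small relative to the dither.

**Theorem 1 (Residual certification of the law).** *Suppose the input has spread $\omega$ and*

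$$\tau\le d,\qquad 8Hr\le\delta\omega,\qquad 4NMr^2\le\delta\varepsilon. \tag{5}$$

*Then $\widehat y$ can be coupled with an exact run $y=Y(a^*,0)$, where $a^*$ has exactly the density $\rho$, so that*

$$\Pr\big(\widehat y\text{ is refinable and }\|y-\widehat y\|>3d\big)\le\delta.$$

Appendix A contains the proof. The bound concerns the joint event of acceptance and error, and is not conditional on acceptance. It gives closeness under a coupling, although the two path laws are mutually singular.

### 3.3 FINITE-PRECISION IMPLEMENTATION

Take $\varepsilon$ and $u=2^{-B}$ to be powers of two, with $u\le\tau/(8\Lambda N)$. We call $B$ the *precision*. The implemented test has three steps.

1. Draw the input rounded to within $u$ in each coordinate. Evaluate each update to the same accuracy. To each coordinate add the midpoint of a uniformly chosen cell in the partition of $[-\varepsilon,\varepsilon]$ into cells of length $u$. Call the stored path $\bar y$.
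2. Obtain a witness $z$ and evaluate its residual to within $u$ in each coordinate.
3. Accept if $\bar y$ is $2r$-smooth, $\|z-\bar y\|\le d/2$, and the evaluated residual has norm at most $\tau/2$. Otherwise abstain.

**Proposition 1 (Implemented soundness).** *Under the hypotheses of Theorem 1, there is a coupling with an exact run $y$ such that $\Pr(\text{accept and }\|y-\bar y\|>4d)\le2\delta$.*

The dither uses finitely many fair bits. When $q=0$, an ordinary rollout is an admissible witness. Agreement of two rollouts then encloses the exact-real trajectory from the checkpoint, without Hessian–vector products or Gaussian probes.

### 3.4 OUTPUT GUARANTEES

After acceptance, bound the prediction margins on the tube of radius $4d$. As in GreenCert, the possible and guaranteed accuracy counts give a bracket $[T^-,T^+]$ valid for every path in the tube. After abstention, report $[0,\infty]$.

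**Corollary 1 (Event-time distribution).** *Under the hypotheses of Theorem 1, let $F^-$ and $F^+$ be the empirical distribution functions of $T^-$ and $T^+$ over $m$ independent executions. Put $s=2\delta+\sqrt{\log(4/\alpha)/(2m)}$. With probability at least $1-\alpha$,*

$$F^+(t)-s\le\Pr(T\le t)\le F^-(t)+s\qquad\text{for all }t.$$

Abstentions stay in the sample and widen the band.

### 3.5 COMPUTATIONAL STRUCTURE

Simulation and checking use $2H$ evaluations of the update, in addition to the local bounds. To find a witness, let $L(y)=\partial R(y)$. Its state block is unit lower triangular, so $L$ has full row rank. The inverse of that block is the fixed-anchor Green operator $K_H$. Define

$$L^\dagger=L^\top(LL^\top)^{-1},\qquad \kappa(y)=\|L(y)^\dagger\|. \tag{6}$$

We call $\kappa$ the *gain*. It satisfies $\kappa\le\|K_H\|$ and can be exponentially smaller. The *Gauss–Newton witness* is $\bar y-L(\bar y)^\dagger R(\bar y)$, rounded to accuracy $u$.

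When the only input is the initial state, this witness requires a block-tridiagonal solve with $O(Hp^3)$ arithmetic operations. If few directions expand, full Jacobians are unnecessary.

**Proposition 2 (Matrix-free correction).** *Suppose $q=p$, $G_0(a,x_0)=a$, and later updates ignore $a$. Fix a smooth path at which $K_H$ has at most $k$ singular values above $K_1\ge1$, where $1\le k\le p$. A randomized algorithm solves $Lv=w$ using $k+1$ Jacobian–vector products and $O(pk^2)$ other real operations per update. With probability at least $1-\delta$,*

$$\|v\|\le15k^2\sqrt p\,\delta^{-3/2}K_1\kappa\|w\|.$$

Soundness does not depend on this algorithm or on the choice of $k$.

## 4 TRAINING MODELS

Theorem 1 applies to every system in Section 2. We study acceptance in two settings.

**Random initial state.** Here $q=p$, $G_0(a,x_0)=a$, and a fixed infinite sequence of later updates ignores $a$. Along the exact run, put $J_0=I$, $J_j=\partial_xG_j$ for $j\ge1$, and $\Phi(k,j)=J_{k-1}\cdots J_j$.

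The run is *Lyapunov regular* if there are a basis $e_1,\dots,e_p$ and finite numbers $\chi_i$ such that

$$k^{-1}\log\|\Phi(k,0)e_i\|\to\chi_i,\qquad k^{-1}\log|\det\Phi(k,0)|\to\textstyle\sum_i\chi_i.$$

This is the usual regularity in the multiplicative ergodic theorem (Oseledets, 1968). Positive and zero exponents are allowed.

The exponents are *nonzero and concentrated* if there are deterministic $\chi_i\ne0$ with the following property. For each $\alpha>0$, there are $c_1,c_2>0$ such that the singular values $s_i$ satisfy

$$\Pr\big(|\log s_i(\Phi(j+m,j))-m\chi_i|>\alpha m\big)\le c_1e^{-c_2m}\quad\text{for all }i,j,m. \tag{7}$$

**Networks with noisy preactivations.** There are $D$ layers with separate parameters $\theta^1,\dots,\theta^D$. At update $j$, the preactivations of the whole batch are

$$\zeta^l=A_j^l(\zeta^1,\dots,\zeta^{l-1})\,\theta^l+\sigma\xi_j^l,\qquad 1\le l\le D. \tag{8}$$

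The $\xi_j^l$ are fresh standard Gaussian vectors and together form the input $a$. This noise is part of the training procedure being certified. The loss is a function $\psi_j(\zeta)$. The matrix functions $A_j^l$ can contain the data, activations, dropout masks, convolutions, residual connections, normalization and attention.

Let $g^l$ be the backpropagated gradient of layer $l$. The optimizer keeps a buffer $s^l$ and updates

$$s^l_+=B_js^l+E_j^l(g^l),\qquad \theta^l_+=c_j\theta^l+U_j^l(s^l_+),\qquad \|B_j\|,|c_j|\le1. \tag{9}$$

This includes SGD, momentum and AdamW with decoupled weight decay. Write $x_+=F_j(\zeta,x)$ for the update with the preactivations treated as a separate argument.

## 5 RESULTS

### 5.1 THE GAIN DETERMINES ACCEPTANCE

**Theorem 2 (Acceptance).** *Assume the hypotheses of Theorem 1.*

*(a) Let $K_0\ge1$ and $d=16K_0\varepsilon\sqrt n$. Suppose the exact run is $3r$-smooth with gain at most $K_0$, with probability at least $1-\beta$. Then the implemented test accepts the Gauss–Newton witness with probability at least $1-\beta-\delta$.*

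*(b) For any method of choosing witnesses, the exact run has gain at most $2d/\tau$ with probability at least $\Pr(\mathrm{accept})-2\delta$.*

Suppose the derivative bounds hold at a radius $r_0$. Solving (5) and $3r\le r_0$ for $\varepsilon$ shows that part (a) applies at precision

$$B=2\log_2K_0+O\!\left(\log\frac{2N\Lambda(1+M)(1+\omega^{-1})(1+r_0^{-1})}{\delta}\right). \tag{10}$$

A loose derivative bound therefore costs only its logarithm in bits.

### 5.2 PRECISION IN THE CHAOTIC REGIME

**Theorem 3 (Gain bounds).** *In (a) and (b), fix $\delta$ and a random-initial-state system with positive spread. Assume its exact run is almost surely $r_0$-smooth, with $r_0,\Lambda,M$ independent of $H$.*

*(a) If the run is almost surely Lyapunov regular, precision $o(H)$ gives acceptance probability at least $1-2\delta$.*

*(b) If the exponents are nonzero and concentrated, precision $O(\log H)$ gives the same conclusion. The constant depends on the system and on $\delta$.*

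*(c) For the network (8)–(9), let $C\ge1$. At every smooth path along which $\|A_j^l\|\le C$ and $\|\partial_xF_j\|\le C$,*

$$\kappa\le(1+C/\sigma)\sqrt H\,(2CH)^{2D}.$$

If the bounds in (c) hold with high probability, and $C$, $1/\sigma$ and the quantities inside the last logarithm in (10) are polynomial in $H$, then $O(D\log H)$ bits suffice. The learning rate enters only through these local bounds.

For an instance of (b), run gradient descent on $(\theta^2-1)^2/4$ with step size $2$, starting uniformly on $[-1,1]$. The update is $\theta\mapsto3\theta-2\theta^3$. Its fixed-anchor Green norm is almost surely at least $3^{H-o(H)}$, while DitherCert needs $O(\log H)$ bits (Appendix B.3).

Some condition is needed for acceptance at low precision. Halving a scalar state for $H/2$ steps and then doubling it for $H/2$ steps gives an exponential gain. The obstruction is a long contraction followed by a long expansion of the same direction.

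### 5.3 THE SQUARE-ROOT THRESHOLD

**Proposition 3 (Sharpness).** *Let $\varepsilon\to0$ and $d\to0$, with $d/\sqrt\varepsilon\to\infty$. There are systems with $p=q=1$, $H=O(\log(1/\varepsilon))$, input uniform on $[0,1]$, and globally bounded $\Lambda,M$, for which each of the following has probability tending to one:*

1. *the dithered run is within $d$ of a path with zero residual;*
2. *the dithered run has $|\widehat x_H|\ge1$;*
3. *the exact run has $x_H=0$.*

For these dimensions and fixed $\delta$, Theorem 1 permits $d$ of order $\sqrt\varepsilon/\log^2(1/\varepsilon)$. The threshold is thus determined up to logarithmic factors.

### 5.4 TRANSFER TO UNDITHERED PROGRAMS

For noisy networks, neither dither nor a witness is needed. An *implementation* of (8)–(9) starts at $x_0$ and processes the layers in order. It computes $\widehat\mu_j^l$ from its past and forms $\widehat\zeta_j^l=\widehat\mu_j^l+\sigma\xi_j^l$ with fresh Gaussian noise. After the last layer it computes $\widehat x_{j+1}$. Any rounding of $\widehat\zeta$ is charged to the later computations.

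For $C\ge1$ and an error level $u$, put $\Delta=(2CH)^{2D}u$. Let $\mathcal G$ be the event that, for all $j,l$,

$$\|\widehat\mu_j^l-A_j^l(\widehat\zeta_j)\widehat\theta_j^l\|\le u,\qquad \|\widehat x_{j+1}-F_j(\widehat\zeta_j,\widehat x_j)\|\le u,\qquad \|A_j^l(\widehat\zeta_j)\|\le C,$$

and $F_j(\widehat\zeta_j,\cdot)$ is $C$-Lipschitz on the closed ball of radius $\Delta$ about $\widehat x_j$. The errors may be biased and may depend on the entire past.

**Theorem 4 (Precision and depth).** *(a) Every implementation can be coupled with the exact run so that*

$$\Pr\Big(\mathcal G\text{ and }\max_j\|\widehat x_j-x_j\|>\Delta\Big)\le HDC\Delta/\sigma.$$

*(b) For $H\ge D\ge2$, there is a network with $\sigma=1/H$ and an implementation whose only error has size $u=\binom{H-1}{D-1}^{-1}$. One final parameter equals $0$ in every exact run and $1$ in every implemented run. The event $\mathcal G$ holds with $C=10$ and probability at least $1-D/H$.*

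With $C$ and $1/\sigma$ polynomial in $H\ge D^2$, tolerating arbitrary rounding errors therefore takes $\Theta(D\log H)$ bits in the worst case. Part (a) requires no smoothness in $\zeta$. It also allows the noise in one update to have far fewer coordinates than the parameters.

## 6 RELATED WORK AND SCOPE

Rigorous shadowing methods prove that an exact orbit exists by containment or by bounding a right inverse of the linearized residual (Hammel et al., 1987; Sauer & Yorke, 1991; Chow & Palmer, 1992). Quinlan & Tremaine (1992) use successful refinement as evidence for such an orbit. Theorem 1 turns that evidence into a probabilistic certificate under (5), and also identifies the orbit's law.

Tupper (2009) relates approximation in distribution to shadowing by correctly distributed orbits. The closest quantitative work is Xu & Campbell (2023). They use the gain (6), and their sampling bound retains an unknown total-variation distance between the shadow's initial law and the intended one. Chandramoorthy & Wang (2021) show that infinite-time shadows can be almost surely nonphysical. This is compatible with our result, because (5) limits the horizon. Stochastic stability theory compares long-run statistics under dynamical hypotheses (Kifer, 1988; Todorov, 2014).

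Several ingredients are established. Least-norm corrections appear in least-squares shadowing (Wang et al., 2014), and the frame recursion in Proposition 2 follows Ni & Wang (2017). Our transport is a deformation argument in the manner of Moser (1965). Random probes of fixed operators appear in Dixon (1983), and randomized rounding diagnostics are standard in stochastic arithmetic (Sohier et al., 2018). Theorem 3(a) uses the Lyapunov–Perron splitting. Part (b) is related to the avalanche principle (Goldstein & Schlag, 2001). Shifting noise to keep two runs close is the idea of asymptotic coupling (Hairer et al., 2011). Chen et al. (2024) study cubic chaos in gradient descent.

When $q>0$, the guarantee concerns a law and does not enclose the trajectory of a particular seed. We do not prove that ordinary large-network training satisfies the hypotheses of Theorem 3(a) or (b). The network results exclude parameters tied across layers and global gradient clipping, and multiplicative dropout does not replace the additive noise. For AdamW, the local bounds require second moments bounded away from zero or a smoothed square root. The polynomial factors in (5) are not optimized.

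## 7 CONCLUSION

Under local smoothness and input spread, a close refinement of a dithered run certifies a correctly distributed exact run. This holds up to the square-root scale, apart from polynomial factors, and can fail beyond it. The required precision is governed by a gain that can stay polynomial during chaos. For networks with noisy preactivations and polynomial local bounds, the structure of backpropagation forces it to do so.

## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been refereed or machine-checked.

## REPRODUCIBILITY STATEMENT

No experiments are reported. Appendix A proves soundness, Appendix B treats acceptance and sharpness, and Appendix C proves the network results.

## A SOUNDNESS THEOREM AND OUTPUT GUARANTEES

### A.1 PRELIMINARIES

For a Gaussian with mean $\mu$ and covariance $\sigma^2I$, take

$$\rho_t(a)=\rho(a)\exp\big(-t\|a-\mu\|/\sigma^2-t^2/(2\sigma^2)\big).$$

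Its integral is at least $1-2t\sqrt q/\sigma$ for $t\le\sigma$, and that bound is trivial for larger $t$. For a cube, restrict $\rho$ to points at distance at least $t$ from the boundary. These choices give the spreads stated in Section 2.

The $r$-smooth paths form a closed set. Since $d<r$, compactness shows that the refinable paths do too. The flows below depend continuously on their parameters, so the constructions are jointly measurable.

Put $W=\varepsilon\sqrt n$, so that $\|w\|\le W$. Set $K=d/\tau\ge1$ and $K'=3\Lambda K$. Equations (3) and (5) give

$$t':=2K'W=0.96\,r,\qquad \nu':=4NMK'^2W=\frac{NMt'^2}{W}\le\frac\delta4,\qquad Md^2\le\frac{\tau}{100}. \tag{11}$$

We use repeatedly that $1/\kappa=\min_{\|\lambda\|=1}\|L^\top\lambda\|$ is $M$-Lipschitz on a smoothness ball.

### A.2 TRANSPORT BETWEEN RESIDUAL LEVELS

**Lemma 1 (Nearly volume-preserving transport).** *Let $K_*\ge1$, $t=2K_*W$ and $\nu=4NMK_*^2W\le1/4$. Fix $w,w'$ with $\|w'-w\|\le W$. Let $\Omega$ be a Borel set of inputs for which $y=Y(a,w)$ is $r$-smooth, with $r>t$, and has gain at most $K_*$. There is a Borel injection $\varphi:\Omega\to\mathbb R^q$ such that $y'=Y(\varphi(a),w')$ satisfies*

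$$\|y'-y\|\le e^{2\nu}\|L(y)^\dagger(w'-w)\|\le t,\qquad \kappa(y')\le2K_*. \tag{12}$$

*For every Borel $f\ge0$,*

$$\int_\Omega\rho_t(a)f(\varphi(a))\,da\le e^\nu\int\rho f. \tag{13}$$

*In particular, if $\varphi(\Omega)\subseteq E$ for a Borel set $E$, then*

$$\Pr(a\in\Omega)\le t/\omega+e^\nu\Pr(a\in E). \tag{14}$$

*Proof.* Let $\mathcal U$ be the open set on which $R$ is locally $C^2$. Put $h=w'-w$ and define the $C^1$ vector field $X=L^\dagger h$ on $\mathcal U$. On the closed ball of radius $t$ about $y$,

$$1/\kappa\ge1/K_*-Mt\ge1/(2K_*).$$

Thus $\|X\|\le t$ there, and the flow from $y$ remains in the ball through time one. Since $LX=h$, its residual at time $s$ is $w+sh$. Define $y'$ to be its endpoint and $\varphi(a)$ to be the input of $y'$.

Write $L_e=\partial^2R[e,\cdot]$. Differentiating (6) gives

$$\partial X[e]=(I-L^\dagger L)L_e^\top(LL^\top)^{-1}h-L^\dagger L_eX.$$

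As linear maps of $e$, both terms have norm at most $4MK_*^2W=\nu/N$ on the ball. Their ranks are at most $q$ and $n$, respectively. Hence $\|\partial X\|\le2\nu$ and $|\operatorname{div}X|\le\nu$. Gronwall's inequality, applied to $\|X\|$ along the flow, proves (12).

The time-one map is injective and $C^1$ on its open domain. By Liouville's formula, its determinant at $y$ is at least $e^{-\nu}$. The coordinate change $y\mapsto(a,R(y))$ is injective and has determinant one on $\mathcal U$, because it is unit triangular. In these coordinates the time-one map translates the second component by $h$. Its determinant therefore equals $\det\partial_a\varphi$.

So $\varphi$ is the restriction of an injective $C^1$ map on an open set, with determinant at least $e^{-\nu}$ on $\Omega$. By (2) and (12), $\rho_t(a)\le\rho(\varphi(a))$. Changing variables proves (13), and $f=\mathbf 1_E$ gives (14). For $q=0$, the input space is one point and these two inequalities are immediate. □

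### A.3 A LARGE GAIN IS UNLIKELY TO PASS

**Lemma 2.** *Under (5), $\Pr(\widehat y\text{ is refinable and }\kappa(\widehat y)>K)\le5\delta/8$.*

*Proof.* A superscript $b$ denotes the system truncated after $b$ updates. Let $\kappa_b$ be the gain of $\widehat y^b$. Smoothness and the witness inequalities pass to prefixes. Lemma 1 also applies to prefixes, with $N$ as an upper bound on the dimension.

*The first crossing.* Since $L^1(L^1)^\top\succeq I$, we have $\kappa_1\le1$. A solution of the first $b$ linearized equations extends to the next equation by choosing the new state coordinate. This gives

$$\kappa_{b+1}\le(1+\Lambda)\kappa_b+1.$$

Consequently, the first gain exceeding $K$ is at most $K'$. It suffices to bound, for each $b$, the event $\mathcal E_b$ that $\widehat y^b$ is refinable and $K<\kappa_b\le K'$. This event depends only on $(a,w^b)$.

*A test direction independent of the dither.* For each input $a'$, choose a unit vector $\lambda_b(a')$ minimizing $\|(L^b)^\top\lambda\|$ at the exact prefix $Y^b(a',0)$. Make the choice Borel, and use a fixed unit vector wherever the residual is not locally $C^2$. This function does not involve $w$.

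Fix $w^b$. Apply Lemma 1 from residual $w^b$ to residual zero, with $K_*=K'$ and with $\Omega$ the section of $\mathcal E_b$. For $a\in\Omega$, put $\lambda=\lambda_b(\varphi(a))$. The transported prefix is within $t'$ of $\widehat y^b$, so

$$\|L^b(\widehat y^b)^\top\lambda\|\le1/K+2Mt'\le2/K.$$

Here $2Mt'\le\nu'/K'$ by (11). Expanding the residual of the witness about $\widehat y^b$ gives

$$w^b=R^b(z^b)+L^b(\widehat y^b)(\widehat y^b-z^b)+e,\qquad \|e\|\le Md^2/2. \tag{15}$$

Therefore

$$|\langle\lambda_b(\varphi(a)),w^b\rangle|\le\tau+2d/K+Md^2/2\le4\tau.$$

Apply (14) and then average over $w^b$:

$$\Pr(\mathcal E_b)\le r/\omega+e^{1/4}\Pr\big(|\langle\lambda_b(a'),w^b\rangle|\le4\tau\big). \tag{16}$$

On the right, $a'\sim\rho$ is independent of $w^b$.

*Anti-concentration.* Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). Thus every unit projection of $w^b$ has density at most $\sqrt2/(2\varepsilon)$. Equation (16) yields

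$$\Pr(\mathcal E_b)\le\frac{\delta}{8H}+e^{1/4}\frac{4\sqrt2\,\tau}{\varepsilon}\le\frac{5\delta}{8H}.$$

Summing over $b\le H$ completes the proof. □

### A.4 PROOF OF THEOREM 1

Condition on $w$. Let $\Omega$ contain the inputs for which $\widehat y$ is refinable and has gain at most $K$. Apply Lemma 1 from $w$ to zero with $K_*=K$. Here $t<r$ and $\nu\le\delta/36$.

For $a\in\Omega$, set $a^*=\varphi(a)$ with probability $e^{-\nu}\rho_t(a)/\rho(a)$. By (13), the subprobability law produced in this way is dominated by $\rho$. In all other cases, draw $a^*$ from the normalized difference between $\rho$ and that subprobability law. Then $a^*\sim\rho$ for every $w$.

The probability that $a\in\Omega$ but the transport is not used is at most $\nu+t/\omega\le3\delta/8$. When it is used, (15) with $b=H$ and $\|L^\dagger L\|\le1$ give

$$\|L(\widehat y)^\dagger w\|\le d+K(\tau+Md^2/2)\le2.01\,d.$$

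By (12), $\|y-\widehat y\|\le2.01e^{1/18}d\le3d$ and $\kappa(y)\le2K$. Lemma 2 accounts for the remaining probability $5\delta/8$. □

### A.5 FINITE PRECISION AND EVENT BANDS

**Lemma 3.** *The paths $\bar y$ and $\widehat y$ can be coupled so that, outside an event of probability $\delta/128$, if either is $r$-smooth then $\|\bar y-\widehat y\|\le d/8$.*

*Proof.* Let $\bar a$ be the rounding of $a$, and let $\bar G_j$ be the computed value of $G_j(\bar a,\bar x_j)$. Given the past, maximally couple the uniform laws on the cubes of half-side $\varepsilon$ centered at $\bar G_j$ and $G_j(a,\widehat x_j)$. Take $\bar x_{j+1}$ to be the cell midpoint of the first sample and $\widehat x_{j+1}$ to be the second sample. Both processes have the required laws.

Until the samples first differ, all coordinates agree to within $u$. If $G_j$ is $\Lambda$-Lipschitz between its two current arguments, the centers differ in $\ell^1$ by at most $2\Lambda Nu$. The samples then differ with probability at most $\Lambda Nu/\varepsilon$.

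The probability of a first disagreement at such a step is at most $H\Lambda Nu/\varepsilon\le\delta/128$. If either path is $r$-smooth, any first disagreement occurs at such a step. Without a disagreement, the path distance is at most $\sqrt Nu\le d/8$. □

*Proof of Proposition 1.* Outside the exceptional event of Lemma 3, acceptance implies that $\widehat y$ is $r$-smooth and within $d$ of $z$. Also $\|R(z)\|\le\tau/2+\sqrt nu\le\tau$. Thus $\widehat y$ is refinable. Glue the couplings of Lemma 3 and Theorem 1 along $\widehat y$. □

*Proof of Corollary 1.* In this coupling, $T^-\le T\le T^+$ except with probability $2\delta$. Hence

$$\Pr(T^+\le t)-2\delta\le\Pr(T\le t)\le\Pr(T^-\le t)+2\delta.$$

An empirical distribution function from $m$ samples has uniform error greater than $h$ with probability at most $2e^{-2mh^2}$ (Massart, 1990). Apply this bound to both endpoints. □

## B ACCEPTANCE AND SHARPNESS

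### B.1 PROOF OF THEOREM 2

Call an exact path *good* if it is $3r$-smooth with gain at most $K_0$. For each $w$, apply Lemma 1 from zero to $w$, on the inputs of good paths. Here $K_*=K_0\le K$ and $t=d/8$. By (14), $\widehat y$ is within $d/8$ of a good path with probability at least $1-\beta-3\delta/8$. By Lemma 3, $\bar y$ is within $d/4$ of a good path with probability at least $1-\beta-\delta$.

On this event, $\bar y$ is $2r$-smooth. Its gain is at most $2K_0$, because $MK_0d\le Md^2/\tau\le1/100$. Since $\|R(\bar y)\|\le2W$, the Gauss–Newton step has norm at most $4K_0W=d/4$. Its endpoint has residual at most $Md^2/2\le\tau/200$. Rounding moves the witness by at most $d/8$ and changes its residual by at most $\tau/8$. Evaluation adds at most another $\tau/8$. The test therefore accepts, proving (a).

For (b), use the coupling of Proposition 1. Outside an event of probability $2\delta$, acceptance implies that the transport in Appendix A.4 was used. Then $\kappa(y)\le2K=2d/\tau$. □

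### B.2 PROOF OF THEOREM 3(a) AND (b)

Write $v_0$ for the input component. In this setting, $Lv=w$ is the recurrence $v_{j+1}=J_jv_j+w_j$ with $v_0$ free.

**Regular runs.** Put $e_i(k)=\Phi(k,0)e_i$, and let $e_i^*(k)$ be the dual basis. Cramer's rule and Hadamard's inequality give $\|e_i^*(k)\|\le e^{-\chi_ik+o(k)}$. Substitution shows that

$$v_k=\sum_{\chi_i\le0}\sum_{j<k}e_i(k)\langle e_i^*(j+1),w_j\rangle-\sum_{\chi_i>0}\sum_{k\le j<H}e_i(k)\langle e_i^*(j+1),w_j\rangle$$

solves the recurrence. In every term, $\chi_i(k-j-1)\le0$. All coefficients therefore have norm at most $e^{o(H)}$, uniformly in $j,k\le H$. Thus $\kappa\le e^{o(H)}$ almost surely. The $(1-\delta)$-quantile $K_0$ of $\max(1,\kappa)$ is then $e^{o(H)}$, and (10) proves (a).

**Concentrated exponents.** Put $\gamma=\min_i|\chi_i|$ and $\alpha=\gamma/(32p)$. Let $m$ be a sufficiently large integer of order $\log(2H/\delta)$. Cover the window by blocks $A_k=\Phi((k+1)m,km)$, extending it if necessary. With probability at least $1-\delta$, every $A_k$ and every $A_{k+1}A_k$ meets the tolerance in (7). We work on this event.

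No $A_k$ has a singular value strictly between $e^{-\gamma m/2}$ and $e^{\gamma m/2}$. With $h(A)=\sum_i\log^+s_i(A)$, we also have

$$h(A_{k+1}A_k)-h(A_k)-h(A_{k+1})\ge-4p\alpha m=-\gamma m/8. \tag{17}$$

The recurrence between block endpoints has rows $(-A_k,I)$. Normalize row $k$ by $(I+A_kA_k^\top)^{-1/2}$. The resulting Gram matrix $\Gamma$ is block tridiagonal, with identity diagonal and upper blocks

$$O_k=-(I+A_kA_k^\top)^{-1/2}A_{k+1}^\top(I+A_{k+1}A_{k+1}^\top)^{-1/2}.$$

Let $P_k$ project onto the left singular vectors of $A_k$ with singular value below one. The singular-value gap gives

$$\|O_k-P_kO_k(I-P_{k+1})\|\le2e^{-\gamma m/2}.$$

For any block vector $\lambda$, we have $2\sum_k\|P_k\lambda_k\|\,\|(I-P_{k+1})\lambda_{k+1}\|\le\|\lambda\|^2$. Consequently,

$$\Gamma\succeq\big(1-\max_k\|O_k\|-4e^{-\gamma m/2}\big)I. \tag{18}$$

Now take two consecutive rows, with $A=A_k$ and $A'=A_{k+1}$. Before normalization, a row operation of determinant one turns them into $(-A,I,0)$ and $(-A'A,0,I)$. Computing their Gram determinant gives

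$$\det(I-O_k^\top O_k)=\frac{\det\big(I+A^\top A+(A'A)^\top A'A\big)}{\det(I+A^\top A)\det(I+A'^\top A')}\ge4^{-p}e^{-\gamma m/4}.$$

The inequality uses (17) and $e^{2h(A)}\le\det(I+A^\top A)\le2^pe^{2h(A)}$. Since $\|O_k\|\le1$, it follows that $1-\|O_k\|\ge\frac12\,4^{-p}e^{-\gamma m/4}$. For large $m$, (18) gives $\Gamma\succeq e^{-\gamma m/2}I$.

The normalizing matrices are contractions, so the endpoint recurrence has a right inverse of norm at most $e^{\gamma m/4}$. Collecting the forcing within blocks and filling in intermediate states costs a further factor $O(m^2\Lambda^{2m})$. Thus $\kappa\le e^{O(m)}$, which is polynomial in $H$. Equation (10) proves (b). □

### B.3 THE QUARTIC LOSS

The substitution $\theta=\sqrt2\sin\phi$ turns the update $3\theta-2\theta^3$ into $\phi\mapsto3\phi$. For $j\ge1$,

$$|\Phi(j+m,j)|=3^m|\cos\phi_{j+m}|/|\cos\phi_j|.$$

The initial angle has bounded density on a bounded interval. Hence $\Pr(|\cos\phi_j|\le s)=O(s)$, uniformly in $j$. This proves (7) with $\chi=\log3$; the loading step changes only the constants. Borel–Cantelli gives $|\Phi(H,1)|=3^{H+o(H)}$ almost surely, and this is an entry of $K_H$. The exact run stays in $[-\sqrt2,\sqrt2]$, so the derivative bounds are uniform.

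### B.4 PROOF OF PROPOSITION 2

Let $\mathcal T$ be the first block column of $K_H$. It maps a change of input to the corresponding linearized change of states, and has at most $k$ singular values above $K_1$. Let the columns of $V$ be its top $k$ right singular vectors. Draw a standard Gaussian $p\times k$ matrix $Z$.

By Markov's inequality, $\|Z\|\le\sqrt{2pk/\delta}$ except with probability $\delta/2$. The distance of each column of $V^\top Z$ from the span of the others is distributed as $|\mathcal N(0,1)|$. Except with probability $\delta/2$, all these distances exceed $\delta/(2k)$. Their reciprocals are the row norms of the inverse, so $\|(V^\top Z)^{-1}\|\le2k^{3/2}/\delta$.

In the solution $v=L^\dagger w$, replace $v_0$ by $v_0'=Z(V^\top Z)^{-1}V^\top v_0$. Then $\|v_0'\|\le3k^2\sqrt p\,\delta^{-3/2}\|v_0\|$. Moreover $V^\top(v_0'-v_0)=0$, so the states change by at most $K_1\|v_0'-v_0\|$. A solution with the claimed norm therefore starts in the range of $Z$.

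To find the shortest such solution, let $Q_0$ be an orthonormal basis of that range. Compute thin factorizations $J_jQ_j=Q_{j+1}T_j$. Write $v_j=b_j+Q_jc_j$, where $b_0=0$ and

$$b_{j+1}=(I-Q_{j+1}Q_{j+1}^\top)(J_jb_j+w_j),\qquad c_{j+1}=T_jc_j+Q_{j+1}^\top(J_jb_j+w_j).$$

Since $Q_j^\top b_j=0$, it remains to minimize $\sum_j\|c_j\|^2$. This is a block-tridiagonal solve with $k\times k$ blocks. The operation counts follow. □

### B.5 PROOF OF PROPOSITION 3

Fix $f_0\in C_c^\infty(0,1)$ whose range contains $[-2,2]$. Let $f$ have period $d/2$ and equal $\varepsilon f_0(a/\sqrt\varepsilon)$ on $[0,d/2]$. Its first two derivatives are bounded independently of $\varepsilon$. Take

$$G_0(a,x_0)=f(a),\qquad G_j(a,x)=2x\ \ (j\ge1),\qquad H=\lceil2\log_2(1/\varepsilon)\rceil+1.$$

With probability $1-O(\sqrt\varepsilon/d)$, we have $f(a)=0$, and the exact states all vanish. On this event,

$$\widehat x_H=2^{H-1}S,\qquad S=\sum_{j<H}2^{-j}w_j\in[-2\varepsilon,2\varepsilon].$$

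The density of $S$ is at most $1/(2\varepsilon)$. Thus $|\widehat x_H|<1$ has conditional probability at most $2^{1-H}/\varepsilon\le\varepsilon$.

Choose $a'$ within $d/2$ of $a$ with $f(a')=S$. At state $j$, the exact path from $a'$ differs from the dithered run by

$$2^{j-1}\Big|\sum_{j\le i<H}2^{-i}w_i\Big|\le\varepsilon.$$

The path distance is at most $d/2+\varepsilon\sqrt H$, which is below $d$ for small $\varepsilon$. □

## C NETWORKS WITH NOISY PREACTIVATIONS

### C.1 TRIANGULAR STRUCTURE

Backpropagation through (8) computes

$$\pi^l=\nabla_{\zeta^l}\psi_j(\zeta)+\sum_{k>l}\big(\partial_{\zeta^l}[A_j^k(\zeta)\theta^k]\big)^\top\pi^k,\qquad g^l=A_j^l(\zeta)^\top\pi^l,$$

with a fixed derivative convention at kinks. By downward induction, $g^l$ depends only on $\zeta$ and $\theta^{l+1},\dots,\theta^D$.

Order the $2D$ state blocks as $s^D,\theta^D,\dots,s^1,\theta^1$. By (9), block $i$ of $F_j(\zeta,x)$ is a linear map of block $i$ with norm at most one, plus a function of $\zeta$ and earlier blocks.

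**Lemma 4.** *Let $C\ge1$ and $e_0=0$. Suppose that, for $j<H'\le H$ and $i\le2D$,*

$$\|e_{j+1}^{(i)}\|\le\|e_j^{(i)}\|+C\sum_{k<i}\|e_j^{(k)}\|+u. \tag{19}$$

*Then $\|e_j\|\le(2CH)^{2D}u$ for $j\le H'$.*

*Proof.* Put $S_i=\sum_{k\le i}\max_{j\le H'}\|e_j^{(k)}\|$. Summing (19) over time gives $S_i+u/C\le(1+CH)(S_{i-1}+u/C)$. Iterate from $S_0=0$. □

### C.2 PROOF OF THEOREM 3(c)

Given $w$, set $v_0=0$ and $v_{j+1}=\partial_xF_j\,v_j+w_j$. Write $v_j^l$ for the component of $v_j$ belonging to $\theta^l$. Perturb the input $\xi_j^l$ by $-A_j^lv_j^l/\sigma$. Induction over layers in (8) shows that the first variation of every preactivation vanishes. These state and input perturbations therefore solve the linearized residual equation with forcing $w$.

The states satisfy (19) with $u=\|w\|$. Their joint norm is at most $\sqrt H(2CH)^{2D}\|w\|$. The norm of the input perturbation is at most $C/\sigma$ times their joint norm. □

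### C.3 PROOF OF THEOREM 4(a)

Process the pairs $(j,l)$ in order. Given the past, maximally couple the Gaussian laws of $\zeta_j^l$ and $\widehat\zeta_j^l$. This preserves the law of each process.

Work on $\mathcal G$ before the first disagreement, and put $e_j=\widehat x_j-x_j$. While $\|e_j\|\le\Delta$, the Lipschitz bound and triangular structure give (19). To see this, replace first the blocks before $i$, and then block $i$, by their exact values. Induction on time with Lemma 4 keeps $\|e_j\|\le\Delta$.

At the first disagreement, the two Gaussian means therefore differ by at most $C\Delta+u\le2C\Delta$. Gaussians of covariance $\sigma^2I$ with such means have total-variation distance at most

$$\frac{2C\Delta}{\sigma\sqrt{2\pi}}\le\frac{C\Delta}{\sigma}.$$

The probability of a disagreement at any step with means this close is at most $HDC\Delta/\sigma$. Outside that event, $\mathcal G$ implies that all preactivations agree and all states are within $\Delta$. □

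### C.4 PROOF OF THEOREM 4(b)

Each layer has one scalar parameter and two outputs,

$$\zeta^l=\theta^l+\sigma\xi^l,\qquad \widetilde\zeta^l=\zeta^{l-1}\theta^l+\sigma\widetilde\xi^l,\qquad \zeta^0=0.$$

Let $e_1,\dots,e_D$ be the coordinate vectors, and let $S$ be the shift with $Se_l=e_{l+1}$ and $Se_D=0$. Define

$$\lambda_j=(I+S)^{H-j}e_1,\qquad P_j=\frac{\lambda_j\lambda_j^\top}{\langle\lambda_j,\lambda_{j+1}\rangle},\qquad Q_j=I+S+S^\top-P_j.$$

The matrix $Q_j$ is symmetric. Use the loss $\frac12\zeta^\top Q_j\zeta-\sum_l\widetilde\zeta^l$ and gradient descent with step size one, starting at $\theta_0=0$. The gradient is $(Q_j-S)\zeta-S^\top\theta$, so

$$\theta_{j+1}=P_j\theta_j-\sigma(I+S^\top-P_j)\xi_j.$$

Both $P_j\lambda_{j+1}$ and $(I+S)\lambda_{j+1}$ equal $\lambda_j$. Hence $\langle\lambda_j,\theta_j\rangle$ is conserved for every noise realization, and $\theta_H^1=0$.

Let the implementation add $ue_D$ to $\theta_1$ and make no other error. Conservation from that point gives

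$$\widehat\theta_H^1=u\langle\lambda_1,e_D\rangle=u\binom{H-1}{D-1}=1.$$

It remains to check $\mathcal G$. The vectors $\lambda_j$ have nonnegative entries, so $\langle\lambda_j,\lambda_{j+1}\rangle\ge\|\lambda_{j+1}\|^2\ge1$. Also $\|\lambda_j\|\le2\|\lambda_{j+1}\|$. These inequalities give $\|P_j\|\le4$ and $\|P_j\widehat\theta_j\|\le2$.

With $\sigma=1/H$, Markov's inequality and a union bound show that all $\sigma\|\xi_j\|\le1$ with probability at least $1-D/H$. On this event, $\|\widehat\theta_j\|\le8$ and $\|\widehat\zeta_j\|\le9$. The layer matrices $(1,\zeta^{l-1})^\top$ then have norm at most $10$. With the gradient stored as the buffer, $F_j(\zeta,\cdot)$ is globally $3$-Lipschitz. Thus $\mathcal G$ holds with $C=10$. □
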